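# Arbitrarily Tight Error Bounds for Neural Solutions of Fokker-Planck PDEs in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks are used to solve the Fokker-Planck partial differential equation (FP-PDE) in dimensions where no reference solution is available. Known error guarantees in this regime either rest on conditions that are hard to check, or integrate the residual and can exceed the true error by any factor. We show that the error itself can be computed. Given any positive approximation $\hat p$, our algorithm returns upper and lower bounds on the largest amount by which $\hat p$ underestimates the probability of a region. The bounds hold with any prescribed confidence and need no further assumption on $\hat p$. They are arbitrarily tight if $\log\hat p$ is Lipschitz and the true density is at most $K$ times the normalized $\hat p$ with high probability. The cost is linear in $K$ and polynomial in the dimension, the time horizon and the inverse accuracy. The same algorithm corrects $\hat p$, so a network that is wrong by a polynomial factor yields a solution of any desired accuracy in polynomial time. The results cover Lipschitz drift and state-dependent noise, including degenerate noise when the density has bounded variation. We also prove that the dependence on $K$ is essentially optimal, and that useful sup-norm bounds require exponentially many evaluations of the drift.

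## 1 Introduction

The state of a *stochastic differential equation* (SDE) has a probability density function (PDF) $p$, which solves the FP-PDE. In safety-critical applications, this PDF determines the probability that the system lies in a given region at a given time. Grid methods cannot compute it beyond a few dimensions, so *physics-informed neural networks* (PINNs) and related models are trained instead. The user then holds a network $\hat p$ and has nothing to compare it with. Simulation provides samples of the state, but comparing densities from samples alone has a cost that is exponential in the dimension.

Kong et al. [2025] ask for rigorous, tight bounds on the error of $\hat p$ at each time, without data on $p$. They train further networks on the error equation. Their bounds are valid if those networks are accurate enough, a condition that involves the unknown solution or constants that are not evaluated. Bounds that integrate the residual avoid this condition but are not tight. If $\hat p/p$ oscillates in time between $0.99$ and $1.01$, the error stays below one percent while the integrated residual grows without limit.

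This paper gives bounds that are rigorous, arbitrarily tight and computable in polynomial time. The idea is to let $\hat p$ guide a population of particles backward in time. The particles produce an estimate of $p$ at any query point, and errors in $\hat p$ affect its fluctuations but not its mean. Attaching one particle to a simulated forward trajectory turns the size of these fluctuations into the mean of a random variable in $[0,1]$. The accuracy of the error estimate can therefore be measured.

The contributions are:

- a polynomial-time method that turns an approximation within a polynomial factor into an arbitrarily accurate one (Theorem 1),
- two-sided error bounds that are valid for every positive $\hat p$ and arbitrarily tight under the same weak condition (Theorem 2),
- lower bounds showing that neither the cost nor this condition can be substantially improved (Theorem 3), and
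- a proof that sup-norm bounds suffer from the curse of dimensionality for every positive Lipschitz constant and horizon (Theorem 4).

**Related Work.** Error analysis for PINNs mostly combines the residual with a stability estimate [De Ryck and Mishra, 2022; Mishra and Molinaro, 2023]. Computable bounds of this type are given by Hillebrecht and Unger [2025] and Mukherjee et al. [2026]. For the FP-PDE, Boffi and Vanden-Eijnden [2023] bound the relative entropy by a time-integrated loss. None of these bounds converges to the true error of a fixed network. Krasowski et al. [2026] solve the error equation by finite differences, which requires a grid.

For backward Kolmogorov and semilinear equations, networks and Monte Carlo corrections can avoid the curse of dimensionality [Jentzen et al., 2021; Fan et al., 2025]. These arguments do not transfer to densities. The reverse-time representation of the FP-PDE [Milstein et al., 2004] carries weights that are generally exponential in the dimension and the horizon.

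Our tools come from the sampling literature. Sinclair and Jerrum [1989] showed that polynomial-factor approximations to self-reducible counting problems can be boosted to any accuracy. Related guided methods appear in Bravyi [2015], Heng et al. [2020] and Rohatgi et al. [2025]. The closest result is that of Golowich et al. [2026], who bound the sampling error of discrete-time sequential Monte Carlo under a coverage condition. Lemma 2 is a variant of their bound for densities. Lemma 3 is the conditional particle identity of Andrieu et al. [2010], and its use for two-sided bounds follows Grosse et al. [2015] and Zhao et al. [2024]. We prove both lemmas for completeness. What is new is the certification and correction theorem for the FP-PDE, the time reversal with polynomial constants on which it rests (Lemma 1), and the lower bounds.

## 2 Problem Formulation

Consider the SDE

$$dX_t=f(X_t,t)\,dt+g(X_t,t)\,dW_t,\qquad X_0\sim p_0,\qquad t\in[0,T],\tag{1}$$

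where $X_t\in\mathbb R^d$ and $W$ is a standard Brownian motion in $\mathbb R^{d'}$. The PDF $p(\cdot,t)$ of $X_t$ is a weak solution of

$$\mathcal D[p]:=\partial_tp+\sum_i\partial_i(f_ip)-\frac12\sum_{i,j}\partial_i\partial_j\big((gg^\top)_{ij}\,p\big)=0,\qquad p(\cdot,0)=p_0 .$$

A single known number $\Lambda\ge2$ measures the size of the problem. It may grow with $d$, and all our upper bounds on cost are polynomial in it.

**Assumption 1.** We have $d,d',T\le\Lambda$, $\ \mathbb E|X_t|^4\le\Lambda^4$ and $|f(0,t)|+\|g(0,t)\|_F\le\Lambda$ for all $t$. Moreover,

$$|f(x,t)-f(y,s)|+\|g(x,t)-g(y,s)\|_F\le\Lambda|x-y|+\Lambda(1+|x|)|t-s| .$$

**Assumption 2.** At least one of the following holds.

- **(E)** The noise is elliptic: $gg^\top\succeq\Lambda^{-1}I$.
- **(V)** The PDF has bounded variation: $\int|p(x+z,t)-p(x,t)|\,dx\le\Lambda|z|$ for all $z$ and $t$.

Condition (V) permits degenerate noise and even $g=0$. We assume no convexity, gradient structure or mixing.

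An *operation* is an elementary real operation, a draw from a uniform, Gaussian or $p_0$ distribution, or an evaluation of $f$, $g$, $p_0$ or $\hat p$. No derivatives are used. The letters $C$ and $c$ denote positive absolute constants whose values may change.

We measure the error of an approximation $\hat p>0$ by the worst case over all regions:

$$\mathcal E(t):=\sup_{A\subseteq\mathbb R^d}\Big(\mathbb P(X_t\in A)-\int_A\hat p(x,t)\,dx\Big)=\int\big(p(x,t)-\hat p(x,t)\big)_+\,dx .$$

This is the safety margin that makes $\hat p$ valid for all chance constraints at once. If $\hat p(\cdot,t)$ has unit mass, $\mathcal E(t)$ is the total variation distance $\frac12\|p(\cdot,t)-\hat p(\cdot,t)\|_1$.

**Problem 1.** Given Eq. (1), a measurable $\hat p>0$, a time $t\in[1/\Lambda,T]$ and $\delta\in(0,\frac12)$, compute numbers $B(t)$ and $\alpha(t)$ such that, with probability at least $1-\delta$,

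$$B(t)-\alpha(t)\le\mathcal E(t)\le B(t),$$

with the width $\alpha(t)$ as small as desired.

**Remark 1.** Corollary 2 also gives pointwise error bounds outside an event of small probability. Theorem 4 shows that such an exception is unavoidable at polynomial cost.

## 3 PDF Correction via Guided Particles

We first construct a discretization of Eq. (1) that can be run in both time directions. We then use $\hat p$ to guide the backward runs. Assumptions 1 and 2 are in force throughout.

**Weighted Time Reversal.**

**Definition 1 (Weighted step).** A *weighted step* is a pair of Markov kernels $Q(x;dy,d\omega)$ and $R(y;dx,d\omega)$, each producing a point and a weight $\omega>0$, such that

$$dx\,Q(x;dy,d\omega)=\omega\,dy\,R(y;dx,d\omega).\tag{2}$$

Weighted steps can be composed by multiplying their weights. Our basic step at time $s$ has length $\eta$ and noise level $\sigma$. Draw $V\sim\mathcal N(0,\eta I)$ and $\xi\sim\mathcal N(0,I)$, and put $b(x)=\eta f(x,s)+g(x,s)V$. Let $\Theta(y)$ be the result of $r$ iterations of $z\mapsto y-b(z)$, started at $y$. The step is

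$$\text{forward: } y=x+b(x)+\sigma\xi,\qquad \text{backward: } x=\Theta(y)+\sigma\xi,\qquad \omega=\frac{\gamma_\sigma(y-x-b(x))}{\gamma_\sigma(x-\Theta(y))},\tag{3}$$

where $\gamma_\sigma$ is the density of $\mathcal N(0,\sigma^2I)$. Eq. (2) holds exactly for each value of $V$, whether or not the iteration converges.

**Lemma 1.** Let $\zeta\in(0,\frac12)$. There is $n\le\Lambda^C/\zeta$ with $t/n\le\Lambda^{-2}$, and there are weighted steps $(Q_k,R_k)$, $k=1,\dots,n$, each costing $(\Lambda/\zeta)^C$ operations, with the following properties. Put $t_k=kt/n$. Let $Y_0\sim p_0$ and $(Y_k,\omega_k)\sim Q_k(Y_{k-1};\cdot)$, and let $q_k$ be the PDF of $Y_k$. Then:

- (a) $\sum_{k}\|q_k-p(\cdot,t_k)\|_1\le\zeta$.
- (b) With probability at least $1-\zeta$, every $k$ satisfies $\omega_k\le3$ and $|Y_k-Y_{k-1}|\le1/\Lambda$.
- (c) Under (E), the laws of $(Y_k)_{k\le n}$ and $(X_{t_k})_{k\le n}$ are within $\zeta$ in total variation.

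The proof compares trajectories only over single steps. No factor $e^{\Lambda T}$ appears, even if the dynamics are chaotic.

**Guided Particles.** Write $\phi_k=\hat p(\cdot,t_k)$, and let $\operatorname{avg}$ denote the average over $i=1,\dots,N$. An *ordinary run* at a point $y$ proceeds as follows.

1. Set $x_n^i=y$ for all $i$, and set $Z_n=\phi_n(y)$.
2. For $k=n,\dots,1$, draw $(\tilde x^i,\omega^i)\sim R_k(x_k^i;\cdot)$ independently, and put
$$w_k^i=\omega^i\,\frac{\phi_{k-1}(\tilde x^i)}{\phi_k(x^i_k)},\qquad Z_{k-1}=Z_k\operatorname{avg}w_k^i .$$
Then draw $x_{k-1}^1,\dots,x_{k-1}^N$ independently from the points $\tilde x^i$, with probabilities proportional to $w_k^i$.
3. Return $Z(y)=Z_0\operatorname{avg}\big(p_0(x_0^i)/\phi_0(x_0^i)\big)$.

The difference $Z-\hat p$ estimates the error $p-\hat p$, and it needs no training. The next assumption is used only for accuracy and tightness, never for the validity of a bound.

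**Assumption 3.** The mass $M=\sup_s\int\hat p(x,s)\,dx$ is finite. There is a Borel set $X'\subseteq\mathbb R^d$ such that, for $x,y\in X'$,

$$|\log\hat p(x,s)-\log\hat p(y,s')|\le\Lambda(|x-y|+|s-s'|).$$

The set $X'$ can be the training domain or all of $\mathbb R^d$. The algorithm needs to know neither $M$ nor $X'$.

**Definition 2 (Coverage).** For $K\ge1$, a pair $(x,s)$ is *$K$-covered* if $x\in X'$ and $p(x,s)\le K\hat p(x,s)/M$. Define

$$\tau_K=\sup_{s\le t}\mathbb P\big((X_s,s)\text{ is not $K$-covered}\big),$$

$$\kappa_K=\sup_{\text{finite }I\subset[0,t]}\mathbb P\big((X_s,s)\text{ is not $K$-covered for some }s\in I\big).$$

Coverage allows $\hat p$ to be far from $p$. For example, $\hat p$ may be too small by a factor $d^{10}$ at every typical state.

**Lemma 2.** Let Assumption 3 hold. Let $G$ be the event that the chain of Lemma 1 satisfies

$$q_k(Y_k)\le 2K\phi_k(Y_k)/M\quad(0\le k\le n),\qquad \omega_k\phi_{k-1}(Y_{k-1})\le23\,\phi_k(Y_k)\quad(1\le k\le n).$$

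Then

$$\Delta:=\frac12\int\mathbb E|Z(y)-q_n(y)|\,dy\le\mathbb P(G^c)+14\,n\sqrt{K/N}.\tag{4}$$

For an accuracy $\varepsilon\in(0,\frac12)$, we apply Lemma 1 with $\zeta=\varepsilon/14$ and take $N=\lceil196\,n^2K/\zeta^2\rceil$. The number $n\le\Lambda^C/\varepsilon$ does not depend on $K$. Define

$$\rho_K=\begin{cases}\min\{\kappa_K,\ (n+1)\tau_K\}&\text{under (E)},\\ (n+1)\tau_K&\text{otherwise.}\end{cases}$$

**Theorem 1 (Self-correction).** Under Assumptions 1–3, an ordinary run costs $(\Lambda/\varepsilon)^CK$ operations and satisfies

$$\frac12\int\mathbb E|Z(y)-p(y,t)|\,dy\le\rho_K+\varepsilon .$$

**Corollary 1.** Suppose in addition that $X'=\mathbb R^d$ and that

$$\chi:=M\sup_{s\le t}\int \frac{p(x,s)^2}{\hat p(x,s)}\,dx<\infty .$$

Then there is a deterministic function $\tilde p$, evaluated with $(\Lambda/\varepsilon)^C\chi$ operations, such that $\|\tilde p-p(\cdot,t)\|_1\le\varepsilon$.

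To overcome the curse of dimensionality for a family of FP-PDEs, it therefore suffices to find efficiently computable approximations with polynomial $\Lambda$ and $\chi$.

## 4 Arbitrarily Tight Error Bound

Theorem 1 involves $\rho_K$, which depends on the unknown solution. Repeating ordinary runs does not reveal their accuracy, since all of them may miss the same rare large value. We remove this difficulty by simulating forward as well.

An *anchored run* first simulates the chain $(Y_k,\omega_k)$ of Lemma 1. It then performs the steps of an ordinary run at $y=Y_n$, except that particle 1 follows this chain. That is, $x_k^1=Y_k$ for all $k$, and $(\tilde x^1,\omega^1)=(Y_{k-1},\omega_k)$ at step $k$. The other particles are resampled from all $N$ points as before. Denote the output by $Z^*$, which is positive almost surely.

**Lemma 3.** For every measurable $\hat p>0$ and every measurable $\psi\ge0$,

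$$\mathbb E\,\psi(Y_n,Z^*)=\int\mathbb E\big[Z(y)\,\psi(y,Z(y))\big]\,dy .$$

In particular, $\mathbb EZ(y)=q_n(y)$ for almost every $y$.

After an anchored run, let $Z'$ be the output of an independent ordinary run at $Y_n$. Define

$$U=\mathbb E\Big(1-\frac{\hat p(Y_n,t)}{Z^*}\Big)_+,\qquad \Gamma=\mathbb E\Big(1-\frac{Z'}{Z^*}\Big)_+ .$$

Both are means of observable random variables in $[0,1]$. Let $\hat U$ and $\hat\Gamma$ be their averages over $\lceil\zeta^{-2}\log(4/\delta)\rceil$ independent repetitions, and set

$$B(t)=\hat U+2\zeta,\qquad\alpha(t)=\hat\Gamma+5\zeta .\tag{5}$$

These numbers solve Problem 1.

**Theorem 2 (Arbitrarily tight error bound).** Let Assumptions 1 and 2 hold, and let $\hat p$ be any positive measurable function. For any $K\ge1$ and $\varepsilon,\delta\in(0,\frac12)$, the numbers in Eq. (5) are computed with

$$(\Lambda/\varepsilon)^C\,K\log(1/\delta)$$

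operations. With probability at least $1-\delta$, both of the following hold.

1. *Validity.* We have
$$B(t)-\alpha(t)\le\mathcal E(t)\le B(t),\qquad \frac12\int\mathbb E|Z(y)-p(y,t)|\,dy\le\alpha(t).$$
2. *Tightness.* If $\hat p$ satisfies Assumption 3, then
$$B(t)\le\mathcal E(t)+\rho_K+\varepsilon,\qquad\alpha(t)\le2\rho_K+\varepsilon .$$

**Space-time Error Bound.** Since $\alpha(t)$ also certifies the corrected solution $Z$, it gives a bound that depends on the state.

**Corollary 2.** Suppose the validity statement of Theorem 2 holds, and let $\lambda\in(0,\frac12]$. Using a fresh ordinary run, define

$$B(x,t)=|Z(x)-\hat p(x,t)|+\frac{\lambda}{1-\lambda}Z(x).$$

With probability at least $1-2\alpha(t)/\lambda$ over $x\sim p(\cdot,t)$ and that run,

$$|p(x,t)-\hat p(x,t)|\le B(x,t)\le|p(x,t)-\hat p(x,t)|+4\lambda\,p(x,t).$$

**Feasibility Analysis.** The next proposition gives two sufficient conditions for coverage.

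**Proposition 1.** Let Assumption 3 hold with $X'=\mathbb R^d$.

1. We have $\tau_K\le\chi/K$.
2. Suppose that $\hat p$ has unit mass and obeys Duhamel's formula with residual $\mathcal D[\hat p]$. Then $\kappa_2\le2\mathcal R$, where
$$\mathcal R=\|p_0-\hat p(\cdot,0)\|_1+\int_0^t\|\mathcal D[\hat p](\cdot,s)\|_1\,ds$$
is the classical residual bound on $\|p(\cdot,t)-\hat p(\cdot,t)\|_1$.

By part 1, $\mathcal E(t)$ can be computed to within any $\varepsilon$ using $(\Lambda/\varepsilon)^C\chi\log(1/\delta)$ operations. By part 2, under (E) the bound $B(t)$ with $K=2$ is at most $3\mathcal R+\varepsilon$. It is thus never much worse than the residual bound, and it remains tight in the oscillating example of Section 1.

**Termination Criterion.** The user need not know $K$. Run the algorithm with $K=2^j$ and failure probability $\delta/(2j^2)$ for $j=1,2,\dots$, and stop when $\alpha(t)\le2\varepsilon$. With probability at least $1-\delta$, all outputs are valid. Under Assumption 3, the procedure then stops no later than the first $K$ with $\rho_K\le\varepsilon/2$.

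**Remark 2.** The method also applies to an invariant density $\pi$ of an autonomous SDE. Let $\hat p(x)$ be a PDF that can be sampled and that satisfies $\pi/K\le\hat p\le K\pi$. Starting from $p_0=\hat p$ gives $p\le K\pi\le K^2\hat p$ at all times. One can then take $t$ to be a known mixing time.

## 5 Limits of Error Bounds

The guarantee of Theorem 2 has three restrictions: its cost grows with $K$, it has the slack $\kappa_K$, and it does not bound the sup norm. All three are necessary for algorithms that access the drift through evaluations.

**Theorem 3 (Optimality).** There is $\varepsilon_0>0$ with the following property. For all large $m$ there are two families of problems with $d=2m$, $t=T=2$, $g=I/m$ and $\Lambda\le m^C$, satisfying Assumptions 1, 2(E) and 3. Within a family only $f$ varies. As $m\to\infty$:

1. In the first family, $\kappa_K=o(1)$ for $K=2^{m+1}$. Every algorithm that finds $\mathcal E(t)$ to within $\varepsilon_0$ with probability $2/3$ needs $K^{1-o(1)}$ evaluations of $f$.
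2. Fix $\kappa\in(0,1)$. In the second family, $\kappa_K\le\kappa K/(K-1)+o(1)$ for all $K\ge2$. Suppose an algorithm makes at most $2^{m/8}$ evaluations and returns $B\ge\mathcal E(t)$ with probability $3/4$ on every member. Then on some member it returns $B\ge\mathcal E(t)+\kappa-o(1)$ with probability at least $1/2$.

Adding independent Brownian coordinates to the first family shows that no superpolynomial factor $K(d)$ can be handled in polynomial time. Polynomial coverage is therefore the exact threshold.

The last result concerns the sup norm used by Kong et al. [2025]. It holds even for a Gaussian initial condition, unit noise and a weak drift.

**Theorem 4 (Sup-norm bounds).** There is $c>0$ with the following property. Let $L,T\in(0,1]$, and let $d$ be even with $cL^2T^2d\ge1$. Let $g=I$ and $p_0=\mathcal N(0,I)$, and let $\hat p(\cdot,t)$ be the density of $\mathcal N(0,(1+t)I)$. Suppose an algorithm makes at most $e^{cL^2T^2d}$ evaluations of $f$ and, for every $L$-Lipschitz $f$, returns $B\ge\|p(\cdot,T)-\hat p(\cdot,T)\|_\infty$ with probability $3/4$. Then for $f=0$, where $\hat p$ is exact, it returns

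$$B\ge e^{cL^2T^2d}\,\|p(\cdot,T)\|_\infty$$

with probability at least $1/2$.

## 6 Conclusion

The error of a neural solution of the FP-PDE can be bounded from both sides, to any accuracy and in polynomial time, once the network covers the true density up to a polynomial factor. The validity of the bounds does not depend on this condition, and the same computation corrects the network. The lower bounds show that weaker coverage and sup-norm guarantees are out of reach in general.

The results have limitations. The bounds are randomized and their accuracy is additive, so they do not resolve probabilities below $\varepsilon$. The exponent $C$ is large and has not been optimized, and we report no experiments. We also do not show that training finds a network with polynomial coverage, although the algorithm certifies its own accuracy when training does.

## A Proofs

We write $a\lesssim b$ for $a\le\Lambda^Cb$. For random variables, $\|\cdot\|_4$ is the $L^4$ norm. For signed measures, $\|\cdot\|_1$ is the total mass of the absolute value.

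### A.1 Proof of Lemma 1

Let $h=t/n\le\Lambda^{-2}$ and $0<\sigma\le h$. The values of $n$ and $\sigma$ are fixed at the end. Put

$$J=\lceil h/\sigma^3\rceil,\qquad\eta=h/J\le\sigma^3,\qquad r=\lceil5\log_2(1/\eta)\rceil .$$

The step $(Q_k,R_k)$ is the composition of $J$ basic steps (3) of length $\eta$ that cover $[t_{k-1},t_k]$. Their noise levels are $\sigma_j=\eta$ for $j<J$ and $\sigma_J=\sigma$. Write $Q_k(x,\cdot)$ for the law of the endpoint, and $P_k(x,\cdot)$ for the transition law of Eq. (1) over the same interval.

**Step 1: local strong error.** Start at $x$ at time $s=t_{k-1}$. Let $X^x$ be the exact solution, and let $x_0=x,x_1,\dots,x_J$ be the iterates driven by the same Brownian increments. Put $x_j^\circ=x_j$ for $j<J$ and $x_J^\circ=x_J-\sigma\xi_J$.

Since $\Lambda^2h\le1$, the Burkholder–Davis–Gundy and Gronwall inequalities give

$$\|X^x_u-X^x_v\|_4\lesssim(1+|x|)\,|u-v|^{1/2},\qquad u,v\in[s,s+h].\tag{6}$$

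Let $a_j=\mathbb E|x_j^\circ-X^x_{s+j\eta}|^4$. The added noise $\eta\sum_i\xi_i$ has fourth moment $\lesssim(J\eta^2)^2\le\eta^2$. Assumption 1, Eq. (6) and the Burkholder–Davis–Gundy inequality therefore give

$$a_j\le C\Lambda^4h\eta\sum_{i<j}a_i+\Lambda^C(1+|x|)^4\eta^2 .$$

The Gronwall factor is $\exp(C\Lambda^4h^2)\le e^C$, so

$$\|x_j^\circ-X^x_{s+j\eta}\|_4\lesssim(1+|x|)\sqrt\eta .\tag{7}$$

We have $\|\gamma_\sigma(\cdot-z)-\gamma_\sigma(\cdot-z')\|_1\le|z-z'|/\sigma$. With Eq. (7), this yields

$$\|Q_k(x,\cdot)-P_k(x,\cdot)*\gamma_\sigma\|_1\lesssim(1+|x|)\sqrt\eta/\sigma\le(1+|x|)\sqrt\sigma .\tag{8}$$

**Step 2: removing the smoothing.** Under (V), $\|p(\cdot,t_k)*\gamma_\sigma-p(\cdot,t_k)\|_1\le\Lambda\sqrt d\,\sigma$.

Under (E) we freeze the coefficients, following Fournier and Printems [2010] and Debussche and Romito [2014]. Let $\mu=P_k(x,\cdot)$. For $0<\varrho\le\sigma$, put $\ell=\varrho^{3/2}\le h$ and $u=t_k-\ell$. Let $\mu'$ be the law of

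$$X^x_u+\ell f(X^x_u,u)+g(X^x_u,u)(W_{t_k}-W_u).$$

By Eq. (6) and the Itô isometry, this variable is at $L^2$ distance $\lesssim(1+|x|)\ell$ from $X^x_{t_k}$. By (E), $\mu'$ is the convolution of a probability measure with $\mathcal N(0,\ell\Lambda^{-1}I)$. The derivative of the density of $\mathcal N(0,vI)$ with respect to $v$ has $L^1$ norm at most $d/v$. Hence

$$\|\mu*\gamma_\varrho-\mu*\gamma_{\varrho/2}\|_1\lesssim(1+|x|)\frac\ell\varrho+\frac{\varrho^2}\ell\lesssim(1+|x|)\sqrt\varrho .$$

Sum over $\varrho=2^{-i}\sigma$, $i\ge0$. The measures $\mu*\gamma_\varrho$ form a Cauchy sequence in $L^1$ and converge weakly to $\mu$. Together with Eq. (8), this proves

$$\|Q_k(x,\cdot)-P_k(x,\cdot)\|_1\lesssim(1+|x|)\sqrt\sigma\qquad\text{under (E)}.\tag{9}$$

In either case, integrating against $p(\cdot,t_{k-1})$ gives $\|p(\cdot,t_{k-1})Q_k-p(\cdot,t_k)\|_1\lesssim\sqrt\sigma$. Markov kernels contract $L^1$, so

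$$\sum_k\|q_k-p(\cdot,t_k)\|_1\lesssim n^2\sqrt\sigma .\tag{10}$$

Under (E), replace the kernels one at a time and use Eq. (9). This bounds the distance between the two path laws by $\Lambda^Cn\sqrt\sigma$.

**Step 3: the weights.** Consider basic step $j$. Its map $b_j$ has Lipschitz constant at most $\ell_j=\Lambda(\eta+|V_j|)$. Call the step *regular* if

$$\ell_j\le\tfrac12\qquad\text{and}\qquad2^{-r}\big(|b_j(x_{j-1})|+|\xi_j|\big)\le\eta^2 .$$

We have $\mathbb E\ell_j^4\lesssim\eta^2$ and $2^{-r}\le\eta^5$. Eqs. (6) and (7) give $\mathbb E|b_j(x_{j-1})|\lesssim1+|x|$. By Markov's inequality, some step is irregular with probability $\lesssim(1+|x|)J\eta^2\le(1+|x|)h^2$.

Fix a regular step and drop the index $j$. Write $x'=x_{j-1}$, $y=x_j$ and $\varsigma=\sigma_j$. The contraction $z\mapsto y-b(z)$ has a fixed point $z$, which satisfies

$$z-x'-\varsigma\xi=-\big(b(z)-b(x')\big).$$

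It follows in turn that

$$|z-x'|\le2\varsigma|\xi|,\qquad|z-x'-\varsigma\xi|\le2\ell\varsigma|\xi|,\qquad|b(z)-b(x'+\varsigma\xi)|\le2\ell^2\varsigma|\xi| .$$

Also, $|\Theta(y)-z|\le2^{-r}|b(z)|\le2^{-r}(|b(x')|+|\xi|)\le\eta^2\le\varsigma\eta$. Put $D=(b(x'+\varsigma\xi)-b(x'))/\varsigma$, so that $|D|\le\ell|\xi|$. Then

$$\frac{\Theta(y)-x'}{\varsigma}=\xi-D+D',\qquad|D'|\le2\ell^2|\xi|+\eta .$$

By Eq. (3), the logarithm of the weight of this step is

$$\tfrac12\big(|\xi-D+D'|^2-|\xi|^2\big)\le-\xi\cdot D+C(\ell^2+\eta)(1+|\xi|^2)\le\mu_j+\nu_j,$$

where, omitting the time argument of $g$,

$$\mu_j=-\varsigma^{-1}\xi^\top\big(g(x'+\varsigma\xi)-g(x')\big)V,\qquad\nu_j=C\Lambda(\ell^2+\eta)(1+|\xi|^2).$$

Define $\mu_j$ and $\nu_j$ by these formulas for irregular steps too. Since $V_j$ is centered and independent of $\xi_j$ and the past, the $\mu_j$ are martingale differences with $\|\mu_j\|_4\lesssim\sqrt\eta$. Burkholder's inequality gives $\|\sum_j\mu_j\|_4\lesssim\sqrt h$. Moreover, $\|\sum_j\nu_j\|_4\lesssim J\eta=h$. Thus $\sum_j(\mu_j+\nu_j)>1$ has probability $\lesssim h^2$.

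Eqs. (6) and (7) also give $\|x_J-x\|_4\lesssim(1+|x|)\sqrt h$. Altogether,

$$\mathbb P\big(\omega_k>3\text{ or }|Y_k-Y_{k-1}|>1/\Lambda\ \big|\ Y_{k-1}=x\big)\lesssim(1+|x|)^4h^2 .$$

Integrate against $p(\cdot,t_{k-1})$, pass to $q_{k-1}$ by Eq. (10), and sum over $k$. The event in (b) fails with probability $\lesssim nh^2+n^2\sqrt\sigma\lesssim1/n+n^2\sqrt\sigma$.

**Step 4: parameters.** For a large absolute constant $C_1$, take $n=\lceil\Lambda^{C_1}/\zeta\rceil$ and $\sigma=(\zeta\Lambda^{-C_1}n^{-2})^2$. Then $h\le\Lambda^{-2}$, and $\sigma\le h$ because $t\ge1/\Lambda$. Statements (a)–(c) follow, and $J,r\le(\Lambda/\zeta)^C$. ∎

### A.2 Proof of Lemma 2

Dividing $\hat p$ by $M$ does not change $Z$. We may therefore assume $M=1$, so that $\int\phi_k\le1$. Write $\mathbb E_y$ for the expectation over $(x,\omega)\sim R_k(y;\cdot)$, and put $w=\omega\phi_{k-1}(x)/\phi_k(y)$. By Eq. (2), we may take $q_k(y)=\mathbb E_y[\omega\,q_{k-1}(x)]$.

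We first show that, for every $\psi\ge0$,

$$\int\mathbb E\big[Z_k\operatorname{avg}\psi(x_k^i)\big]\,dy=\int\phi_k\psi .\tag{11}$$

This is clear for $k=n$. Given the run down to level $k$, the mean of $Z_{k-1}\operatorname{avg}\psi(x^i_{k-1})$ is $Z_k\operatorname{avg}\psi'(x_k^i)$, where $\psi'(y)=\mathbb E_y[w\psi(x)]$. Eq. (2) gives $\int\phi_k\psi'=\int\phi_{k-1}\psi$, which completes the induction. In particular $\int\mathbb EZ=1$, so $\Delta=\int\mathbb E(q_n-Z)_+$.

Let $I_k$ be the indicator of $\{q_k\le2K\phi_k\}$. Define

$$u_0=I_0\,p_0,\qquad u_k(y)=I_k(y)\,\mathbb E_y\big[\omega\,u_{k-1}(x)\mathbf 1\{w\le23\}\big].$$

By Eq. (2), $u_k$ is the density of $Y_k$ on the event that the conditions defining $G$ hold up to step $k$. Hence $u_k\le q_k$ and $\int u_n=\mathbb P(G)$. The function $v_k=u_k/\phi_k$ takes values in $[0,2K]$.

Put

$$H_k=Z_k\operatorname{avg}v_k(x_k^i),\qquad\tilde H_{k-1}=Z_k\operatorname{avg}\big(w_k^i\,v_{k-1}(\tilde x^i)\big).$$

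Then $H_n=u_n(y)$ and $H_0\le Z(y)$. We bound the loss in each half of a step.

*Proposal.* Given level $k$, the variables $I_k(x_k^i)\,w_k^i\mathbf 1\{w_k^i\le23\}\,v_{k-1}(\tilde x^i)$ are independent, lie in $[0,46K]$, and have means $v_k(x_k^i)$. Their average times $Z_k$ is at most $\tilde H_{k-1}$. It has conditional mean $H_k$ and conditional variance at most $46KZ_kH_k/N$. Therefore

$$\mathbb E(H_k-\tilde H_{k-1})_+\le\mathbb E\sqrt{46KZ_kH_k/N}.$$

*Resampling.* Given the proposals, $H_{k-1}$ has mean $\tilde H_{k-1}$ and variance at most $2KZ_{k-1}\tilde H_{k-1}/N$. Therefore

$$\mathbb E(\tilde H_{k-1}-H_{k-1})_+\le\mathbb E\sqrt{2KZ_{k-1}\tilde H_{k-1}/N}.$$

By Eq. (11), each of $\int\mathbb EZ_k$, $\int\mathbb EH_k$ and $\int\mathbb E\tilde H_k$ is at most 1. Integrate the two bounds over $y$, apply the Cauchy–Schwarz inequality, and sum over $k$. This gives

$$\int\mathbb E(u_n-Z)_+\le2n\sqrt{46K/N}\le14\,n\sqrt{K/N}.$$

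Adding $\int(q_n-u_n)=\mathbb P(G^c)$ proves Eq. (4). ∎

### A.3 Proof of Theorem 1 and Corollary 1

The event $G$ occurs whenever the following three conditions hold:

1. every pair $(Y_k,t_k)$ is $K$-covered;
2. $q_k(Y_k)\le2p(Y_k,t_k)$ for every $k$;
3. the event of Lemma 1(b) occurs.

Indeed, conditions 1 and 2 give the first requirement of $G$. Conditions 1 and 3 and Assumption 3 give $\omega_k\phi_{k-1}(Y_{k-1})/\phi_k(Y_k)\le3e^2\le23$.

Condition 1 fails with probability at most $\rho_K+\zeta$, by Lemma 1(a) and (c). For PDFs $q$ and $p$ we have $\int_{q>2p}q\le2\int(q-p)_+=\|q-p\|_1$, so condition 2 fails with probability at most $\zeta$. The same bound holds for condition 3. Lemma 2 and the choice of $N$ now give

$$\Delta\le\rho_K+4\zeta .\tag{12}$$

Since $\|q_n-p(\cdot,t)\|_1\le\zeta$, the error bound of Theorem 1 follows. A run makes $nN$ weighted steps, and each resampling takes $O(N)$ operations by the alias method. This gives the cost.

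For Corollary 1, Markov's inequality gives $\tau_K\le\chi/K$. Apply Theorem 1 with accuracy $\varepsilon/4$ and $K=4(n+1)\chi/\varepsilon$. Then $\mathbb E\|Z-p(\cdot,t)\|_1\le\varepsilon$ when the same random numbers are used for all $y$. Some value of these random numbers attains the bound. ∎

### A.4 Proof of Lemma 3

After an ordinary run with $Z(y)>0$, select an index $i_0$ with probability proportional to $p_0(x_0^i)/\phi_0(x_0^i)$. For $k=1,\dots,n$, let $i_k$ be the index of the proposal at step $k$ from which $x_{k-1}^{i_{k-1}}$ was resampled. Put $y_k=x_k^{i_k}$, so that $y_n=y$. Let $\omega_k$ be the weight that $R_k$ attached to this proposal.

Fix $(i_0,\dots,i_n)$ and consider the joint law of all variables of the run. The $n+1$ selections along this line contribute the factor

$$\frac{p_0(y_0)/\phi_0(y_0)}{\sum_ip_0(x_0^i)/\phi_0(x_0^i)}\ \prod_{k=1}^n\frac{w_k^{i_k}}{\sum_iw_k^i}.$$

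After multiplication by $Z(y)$, the sums cancel and the functions $\phi_k$ telescope. What remains is $N^{-(n+1)}p_0(y_0)\prod_k\omega_k$. Combining this with $dy$ and the proposals along the line, Eq. (2) gives

$$dy_n\,p_0(y_0)\prod_{k=1}^n\omega_kR_k(y_k;dy_{k-1},d\omega_k)=p_0(y_0)\,dy_0\prod_{k=1}^nQ_k(y_{k-1};dy_k,d\omega_k).$$

The right side is the law of the forward chain. The remaining factors are the proposal and resampling probabilities of the other particles. They describe an anchored run whose anchored particle has label $i_k$ at level $k$. The law of $(Y_n,Z^*)$ does not depend on these labels. Summing over the $N^{n+1}$ choices of labels proves the identity. Taking $\psi$ to depend only on $y$ gives $\mathbb EZ=q_n$. ∎

### A.5 Proof of Theorem 2 and Corollary 2

Write $\hat p$ for $\hat p(\cdot,t)$, and put $\mathcal E_q=\int(q_n-\hat p)_+$. Then $|\mathcal E_q-\mathcal E(t)|\le\zeta$. By Lemma 3,

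$$U=\int\mathbb E\big(Z(y)-\hat p(y)\big)_+dy,\qquad\Gamma=\int\mathbb E\big(Z(y)-Z'(y)\big)_+dy,$$

where $Z$ and $Z'$ are independent ordinary runs. Define $\Delta$ as in Eq. (4). Since $\mathbb EZ=q_n$, we have $\Delta=\int\mathbb E(Z-q_n)_+=\int\mathbb E(q_n-Z)_+$. Jensen's inequality gives the lower bounds, and the triangle inequality the upper bounds, in

$$\mathcal E_q\le U\le\mathcal E_q+\Delta,\qquad\Delta\le\Gamma\le2\Delta .\tag{13}$$

Assumption 3 has not been used.

By Hoeffding's inequality, with probability at least $1-\delta$ we have $|\hat U-U|\le\zeta$ and $|\hat\Gamma-\Gamma|\le\zeta$. On this event, Eq. (13) gives

$$\mathcal E(t)\le U+\zeta\le B(t),\qquad\mathcal E(t)\ge U-\Gamma-\zeta\ge\hat U-\hat\Gamma-3\zeta=B(t)-\alpha(t).$$

It also gives $\frac12\int\mathbb E|Z-p(\cdot,t)|\le\Delta+\zeta\le\alpha(t)$. This proves validity.

Under Assumption 3, Eqs. (12) and (13) give

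$$B(t)\le\mathcal E(t)+\Delta+4\zeta\le\mathcal E(t)+\rho_K+8\zeta,\qquad\alpha(t)\le2\Delta+6\zeta\le2\rho_K+14\zeta .$$

Since $\zeta=\varepsilon/14$, this proves tightness. The cost is that of $O(\zeta^{-2}\log(1/\delta))$ runs.

For Corollary 2, Markov's inequality shows that $|Z-p|\le\lambda p$ with probability at least $1-2\alpha(t)/\lambda$. On this event, $\lambda p\le\lambda Z/(1-\lambda)\le3\lambda p$. Both claims follow from the triangle inequality. ∎

### A.6 Proof of Proposition 1

Part 1 is Markov's inequality. For part 2, let $P_{u,s}$ evolve densities from time $u$ to time $s$, and put

$$\nu_s=P_{0,s}|p_0-\hat p(\cdot,0)|+\int_0^sP_{u,s}\big|\mathcal D[\hat p](\cdot,u)\big|\,du .$$

Duhamel's formula gives $|p(\cdot,s)-\hat p(\cdot,s)|\le\nu_s$. Also $P_{u,s}\nu_u\le\nu_s$ for $u\le s$, and $\int\nu_t=\mathcal R$. By the Markov property, $\nu_s(X_s)/p(X_s,s)$ is a nonnegative supermartingale in reversed time, with mean at most $\mathcal R$. It exceeds $1/2$ whenever $p(X_s,s)>2\hat p(X_s,s)$. The maximal inequality gives $\kappa_2\le2\mathcal R$. ∎

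### A.7 Proof of Theorem 3

**Construction.** Write $x=(u,v)\in\mathbb R^m\times\mathbb R^m$ and $\mathcal S=\{\pm1\}^m$. For $F:\mathcal S\to\mathcal S$, define

$$\tilde F(u)=F(\operatorname{sign}u)\,\min\{1,\,2\min_i|u_i|\}.$$

This map is $2\sqrt m$-Lipschitz, and evaluating it takes one query to $F$. Let $\beta$ be the tent function with support $[0,1]$ and integral 1. Let $S$ be uniform on $\mathcal S$, take $X_0\sim\mathcal N((S,0),m^{-2}I)$, and consider

$$du=-m\beta(s-1)\,u\,ds+m^{-1}dW,\qquad dv=\beta(s)\tilde F(u)\,ds+m^{-1}dW',\qquad s\in[0,2].$$

The system first writes $F(S)$ into $v$ and then erases $S$ from $u$. Assumptions 1 and 2(E) hold with $\Lambda\le m^C$.

Let $E_s$ be the event that $|u-S|_\infty>1/2$ at some time up to $\min(s,1)$. Gaussian tail bounds give $\mathbb P(E_1)=o(1)$. They also show that the trajectory leaves the ball $X'=\{|x|\le m\}$ with probability $o(1)$.

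Outside $E_s$, the process agrees up to time $s$ with the one in which $\tilde F(u)$ is replaced by $F(S)$. The latter has density

$$\pi^F_s(u,v)=2^{-m}\sum_{a\in\mathcal S}G_s(u\mid a)\,G'_s(v\mid F(a)),$$

where $G_s$ and $G_s'$ are isotropic Gaussian densities with variances between $m^{-3}/4$ and $3m^{-2}$. The mean of $G_2(\cdot\mid a)$ is $e^{-m}a$, so these densities are within $o(1)$ of each other in $L^1$. The density $G_2'(\cdot\mid a)$ puts mass $1-o(1)$ on the orthant of $a$.

In both families, $\hat p$ will be a mixture of these Gaussian components in which the label of $G'$ is uniform on $\mathcal S$. Consequently,

$$\mathcal E(2)=1-2^{-m}|F(\mathcal S)|+o(1).\tag{14}$$

The logarithm of each component has space and time derivatives bounded by $m^C$ on $X'$, and mixtures inherit this bound. Thus Assumption 3 holds with $M=1$.

We use the following observation to bound $\kappa_K$. Let $(E_s')$ be increasing events, with $E'_s$ determined by $S$ and the path up to time $s$. Suppose that the density of $X_s$ on the complement of $E'_s$ is at most $K_0\hat p(\cdot,s)$, and let $K>K_0$. Then $p(X_s,s)>K\hat p(X_s,s)$ implies $\mathbb P(E'_s\mid X_s)>1-K_0/K$. By the Markov property,

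$$\mathbb P(E'_s\mid X_s)=\mathbb P(E'_s\mid X_{[s,2]})\le\mathbb P(E'_2\mid X_{[s,2]}).$$

The right side is a reverse martingale. Doob's inequality gives

$$\kappa_K\le\frac{\mathbb P(E_2')}{1-K_0/K}+o(1).\tag{15}$$

**Part 1.** Let $F$ be arbitrary, and put

$$\hat p(u,v,s)=4^{-m}\sum_{a,a'\in\mathcal S}G_s(u\mid a)\,G'_s(v\mid a').$$

Then $\pi^F_s\le2^m\hat p(\cdot,s)$. Eq. (15) with $E'_s=E_s$ gives $\kappa_K=o(1)$ for $K=2^{m+1}$.

Raskhodnikova et al. [2009] prove the following: for some constant $\varepsilon_1>0$, estimating the number of distinct entries of a list of length $\ell$ to within $\varepsilon_1\ell$, with probability $2/3$, requires $\ell^{1-o(1)}$ queries. A list of length $2^m$ can be viewed as a map $F:\mathcal S\to\mathcal S$ by relabeling its entries with a random injection, sampled as the queries arrive. Eq. (14) proves the claim with $\varepsilon_0=\varepsilon_1/2$.

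**Part 2.** Fix $\mathcal S_0\subset\mathcal S$ of size $\lfloor\kappa2^m\rfloor$. The family consists of the maps $F$ that send $\mathcal S_0$ into itself and fix all other points. Let $\hat p=\pi^{\mathrm{id}}$. Eq. (15) with $E'_s=E_s\cup\{S\in\mathcal S_0\}$ and $K_0=1$ gives the stated bound on $\kappa_K$.

Consider two distributions of $F$ on $\mathcal S_0$.

- In the first, $F$ is a uniform permutation. Then $\mathcal E(2)=o(1)$ by Eq. (14).
- In the second, the values of $F$ are independent and uniform in a uniformly random subset of $\mathcal S_0$ of size $\lceil2^{m/2}\rceil$. Then $\mathcal E(2)\ge\kappa-o(1)$.

Under the second distribution, $2^{m/8}$ distinct queries produce a repeated value with probability at most $2^{-m/4}$. Conditioned on no repetition, the answers have the same law as under the first distribution. The algorithm therefore returns $B\ge\kappa-o(1)$ with probability at least $3/4-o(1)$ for a random permutation, and hence for some fixed permutation. ∎

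### A.8 Proof of Theorem 4

Write $d=2m$ and $x=(u,v)$. Put $a=LT/(108\cdot2048)$ and $\mu=aL/27$. By taking $c$ small, we may assume that $a^2m$ exceeds any given absolute constant. Let $\Pi$ be the projection onto the ball of radius $13\sqrt m$ in $\mathbb R^m$. For a unit vector $\theta\in\mathbb R^m$, define

$$\psi_\theta(u)=\min\Big\{a,\ \frac{(\theta\cdot u-a|u|)_+}{\sqrt m}\Big\},\qquad f_\theta(u,v)=\Big(0,\ -\frac L{27}\,\psi_\theta(u)\,\Pi v\Big).$$

The function $\psi_\theta$ is $2/\sqrt m$-Lipschitz and at most 1, so $f_\theta$ is $L$-Lipschitz.

**The drift is hidden.** For a fixed point $x$ and uniform $\theta$, the spherical cap bound gives $\mathbb P(f_\theta(x)\ne0)\le e^{-a^2m/2}$. For small $c$, a union bound over the queries made on $f=0$ yields a vector $\theta$ for which the algorithm behaves identically on $0$ and $f_\theta$ with probability at least $3/4$. It remains to show that the solution $p_\theta$ for the drift $f_\theta$ has a large peak.

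**The first component.** The process $u_s$ is a Brownian motion started from $\mathcal N(0,I)$. Write

$$u_s=\frac{1+s}{1+T}\,u_T+z_s,$$

where $(z_s)$ is independent of $u_T$. We have $\sup_s|z_s|\le2\sup_s|u_s|$, and likewise for the component along $\theta$. By Doob's $L^2$ inequality and Markov's inequality, each of the bounds

$$\sup_s|z_s|\le12\sqrt m,\qquad\sup_s|\theta\cdot z_s|\le12$$

fails with probability at most $2/9$. Suppose both hold, and let $u_T=u$ with $|u-32a\sqrt m\,\theta|\le1$. Then $|u_s|\le14\sqrt m$ and $\theta\cdot u_s\ge16a\sqrt m-13$. Since $a\sqrt m\ge13$, we get $\psi_\theta(u_s)=a$ for all $s\le T$.

**The second component.** Let $\tilde v$ solve $d\tilde v=-\mu\tilde v\,ds+dW'$ with $\tilde v_0=v_0$, where $W'$ is the noise driving $v$. This process is independent of $(u_s)$. On the event above, $v=\tilde v$ as long as $|\tilde v|\le13\sqrt m$.

The variance of each coordinate of $\tilde v_s$ increases in $s$, and its final value $\varsigma^2$ satisfies

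$$1\le\varsigma^2\le e^{-2\mu T}+T\le(1+T)(1-\mu T/2).$$

Thus $\tilde v_s=c_s\tilde v_T+z'_s$, where $c_s\in[0,1]$ and $(z_s')$ is independent of $\tilde v_T$. Doob's inequality for the martingale $e^{\mu s}\tilde v_s$ gives $\mathbb E\sup_s|\tilde v_s|^2\le9m$. Hence $\sup_s|z'_s|\le12\sqrt m$ with probability at least $3/4$. If also $|\tilde v_T|\le1$, the path stays in the required ball.

**The peak.** For almost every $(u,v)$ with $|u-32a\sqrt m\,\theta|\le1$ and $|v|\le1$, we obtain

$$p_\theta(u,v,T)\ge\tfrac59\cdot\tfrac34\,\gamma_{\sqrt{1+T}}(u)\,\gamma_\varsigma(v),$$

where the Gaussian densities are on $\mathbb R^m$. We have $\|\hat p(\cdot,T)\|_\infty=(2\pi(1+T))^{-m}$ and $\mu T/4=2048a^2$. For an absolute constant $c_1>0$, it follows that

$$\frac{\|p_\theta(\cdot,T)\|_\infty}{\|\hat p(\cdot,T)\|_\infty}\ge c_1\exp\Big(-1024\,a^2m+\frac{\mu Tm}4\Big)=c_1e^{1024\,a^2m}.$$

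For small $c$, the right side is at least $1+e^{cL^2T^2d}$. On $f_\theta$, the algorithm therefore returns $B\ge e^{cL^2T^2d}\|\hat p(\cdot,T)\|_\infty$ with probability at least $3/4$. It does the same on $f=0$ with probability at least $1/2$. ∎
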